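\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large Spaces in which $p$-norms of random vectors\\ with independent coordinates concentrate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $p\ge 2$. Zajkowski proved that if independent coordinates have unit $p$-th moments and bounded $\psi_p$-norms, then the deviation of their $p$-norm from $n^{1/p}$ is bounded in $L_{\psi_p}$, uniformly in the dimension $n$. We characterize the rearrangement invariant Banach spaces with the Fatou property that can replace $L_{\psi_p}$ in both the hypothesis and the conclusion. The Orlicz spaces among them range from $L_{\psi_p}$ to the log-normal classes. For $p=2$ the sub-Gaussian space is the smallest of all. For $p>2$ there is no smallest one, and we construct Tsirelson-type examples strictly inside $L_{\psi_p}$. On variables bounded by $N$ in the unit ball of $L_{\psi_p}$, the norm of every such space is at most exponential in the inverse Ackermann function of $N$. Our examples attain this rate with an arbitrarily large base. We also determine the pairs of Orlicz spaces that can serve as hypothesis and conclusion.
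\end{abstract}

{\it 2020 Mathematics Subject Classification: 60E15, 46E30, 46B09.}

{\it Key words: Concentration of the norm, Orlicz spaces, Rearrangement invariant spaces, Tsirelson space, Inverse Ackermann function.}

\section{Introduction and results}

A function of many independent random variables often stays close to a deterministic value. The Euclidean norm is a basic instance: for independent sub-Gaussian coordinates with unit second moments, its distance from $\sqrt n$ is sub-Gaussian uniformly in the dimension $n$; see Vershynin \cite[Th.~3.1.1]{Ver}. Zajkowski \cite[Th.~1.4]{Zaj} extended this to the norms $|x|_p=(\sum_i|x_i|^p)^{1/p}$, $p\ge2$, and the functions $\psi_p(t)=\exp(t^p)-1$. If $X_1,\dots,X_n$ are independent, $\E|X_i|^p=1$ and $\|X_i\|_{\psi_p}\le K$, then
\begin{equation}\label{source}
\big\||X|_p-n^{1/p}\big\|_{\psi_p}\le CK^p .
\end{equation}
More is known for $p=2$. Jeong, Li, Plan and Y{\i}lmaz \cite{JLPY} found the optimal order $K\sqrt{\ln K}$, and Shen and Lv \cite{SL} refined the tail estimates. Sambale \cite{Sam}, extending \cite{GSS}, proved a bound of order $K^2$ with $\psi_s$, $0<s\le2$, in place of $\psi_2$. For general spaces of random variables, the size of sums and $p$-norms of independent variables is studied in \cite{JS,AS}, and Adamczak and Kutek \cite{AK} characterize the Orlicz spaces satisfying the Hoffmann-J{\o}rgensen inequality.

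Here we determine how far the space $L_{\psi_p}$ in (\ref{source}) can be enlarged and how far it can be reduced. We are not aware of an earlier characterization, even for $p=2$.

By a {\it rearrangement invariant} (r.i.) {\it space} we mean a Banach space $E$ of random variables on $[0,1]$ that contains the constants and whose norm depends only on the law of $|Z|$ and is monotone in $|Z|$. We always assume the Fatou property: $0\le Z_k\uparrow Z$ implies $\|Z_k\|_E\uparrow\|Z\|_E$, where $\|Z\|_E=\infty$ for $Z\notin E$. The space is {\it normalized} if $\|1\|_E=1$. A {\it Young function} is a convex increasing bijection $\Psi$ of $[0,\infty)$. It defines the Orlicz space $L_\Psi$, with the norm
$$
\|Z\|_\Psi=\inf\{K>0:\ \E\Psi(|Z|/K)\le1\}.
$$
For two r.i. spaces put
$$
C_p(E_1,E_2;K)=\sup\big\||X|_p-n^{1/p}\big\|_{E_2},
$$
where the supremum runs over all $n$ and all independent $X_1,\dots,X_n$ with $\E|X_i|^p=1$ and $\|X_i\|_{E_1}\le K$ (and $\sup\emptyset=0$). We call $E$ {\it $p$-admissible} if $C_p(E,E;K)<\infty$ for every $K$. This property is unaffected by passing to an equivalent norm. By (\ref{source}), the space $L_{\psi_p}$ is $p$-admissible.

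\begin{exa}\label{coin}
Let the $X_i$ be independent and take the values $0$ and $2^{1/p}$ with equal probabilities. By the central limit theorem, $n^{1/2-1/p}(|X|_p-n^{1/p})$ converges in law to $G/p$, where $G$ is standard normal. Hence no space is $p$-admissible for $1\le p<2$. For $p=2$ the deviation has a Gaussian limit. For $p>2$ it tends to zero, although it still has size $t=n^{1/p}$ with probability at least $2^{-t^p}$, namely when $X=0$.
\end{exa}

We begin with Orlicz spaces, and allow the hypothesis and the conclusion to vary separately. Below, $\N=\{1,2,\dots\}$.

\begin{pro}\label{pairs}
Let $p\ge2$, let $\Phi,\Psi$ be Young functions and let $\Phi(2/K)\le1$. Put
$$
B=\sup_{k\in\N}\ \sup_{2\le y\le m}\
\frac{k^{1/p}\,y\,m^{1/p-1}}{\Psi^{-1}\Big(\big(2+\Phi(y^{1/p}/K)/m\big)^k\Big)},
$$
where $y,m$ are real. Then
$$
\frac{B}{600p}\le C_p(L_\Phi,L_\Psi;K)\le1600B .
$$
If $B=\infty$, there is a single $\xi\in L_\Phi$ with $\E|\xi|^p=1$ whose independent copies satisfy $\sup_n\inf_{c\in\mathbb R}\big\||(\xi_1,\dots,\xi_n)|_p-c\big\|_\Psi=\infty$.
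\end{pro}

\begin{thm}\label{orlicz}
Let $p\ge2$. The Orlicz space $L_\Psi$ is $p$-admissible if and only if, for some $Q\ge2$,
\begin{align}
t\Psi(t)&\le\Psi(Qt) &&(t\ge0),\label{delta}\\
\ln\Psi(\lambda t)&\le Q\lambda^p\ln\Psi(t) &&(\lambda\ge1,\ t\ge\Psi^{-1}(2)).\label{growth}
\end{align}
In that case, for large $K$ and with constants depending only on $p$ and $\Psi$,
\begin{equation}\label{order}
C_p(L_\Psi,L_\Psi;K)\asymp K\sup_{b\ge2}\frac{\Psi^{-1}(K^pb)}{\Psi^{-1}(b)} .
\end{equation}
\end{thm}

\begin{rem}
Condition (\ref{delta}) is the $\Delta_3$-condition of \cite{KR}. It gives $\Psi(Q^j)\ge Q^{j(j-1)/2}\Psi(1)$. Thus every $p$-admissible Orlicz space satisfies $c\ln^2t\le\ln\Psi(t)\le Ct^p$ for large $t$. Both orders occur; see Example \ref{tails}.
\end{rem}

The norm $|x|_p$ dominates both $\max_i|x_i|$ and $n^{1/p}\min_i|x_i|$. In a general r.i. space, these two quantities and the Gaussian limit of Example \ref{coin} are the only obstructions.

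\begin{thm}\label{ri}
Let $p\ge2$. A normalized r.i. space $E$ is $p$-admissible if and only if there is $A\ge1$ such that the following hold for all $n$.
\begin{enumerate}
\item[\rm(i)] If $Z_1,\dots,Z_n$ are independent and $\|Z_i\|_E\le1$, then
$$\big\|\big(\max_{i\le n}|Z_i|-n\big)_+\big\|_E\le A.$$
\item[\rm(ii)] If $Z_1,\dots,Z_n$ are independent copies of $Z$ and $\Pb(Z\ne0)\le1/2$, then
$$\big\|\min_{i\le n}|Z_i|\big\|_E\le An^{-1/p}\|Z\|_E.$$
\item[\rm(iii)] If $p=2$, then $G\in E$.
\end{enumerate}
\end{thm}

To describe the small end of this class, let $g_0(x)=x+1$ and $g_{i+1}(x)=g_i^{(x)}(x)$ for $x\in\N$, where the superscript denotes iteration. Thus $g_1(x)=2x$, $g_2(x)=x2^x$, and $g_i(x)$ is nondecreasing in both $i$ and $x$. The {\it inverse Ackermann function} is
$$
\alpha(N)=\min\{i\ge1:\ g_i(i)\ge N\}.
$$
Let $G_p=\operatorname{sgn}(G)|G|^{2/p}$ be the model $p$-normal variable of \cite{Zaj}; its $\psi_p$-norm is $(8/3)^{1/p}$. We can now state our main result.

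\begin{thm}\label{main}
{\rm(a)} Let $p\ge2$ and let $E$ be a $p$-admissible r.i. space. There is $C=C(p,E)$ such that
$$
\|Z\|_E\le C^{\alpha(N)}\quad\text{whenever }\|Z\|_{\psi_p}\le1\text{ and }|Z|\le N .
$$
If $p=2$, or if $E$ is an Orlicz space, then $L_{\psi_p}\subset E$.

{\rm(b)} Let $p>2$ and $R>1$. There are a $p$-admissible r.i. space $E\subset L_{\psi_p}$ and $c>0$ such that
$$
\big\|\min\{|G_p|,N\}\big\|_E\ge cR^{\alpha(N)}\quad(N\ge1).
$$
In particular $G_p\notin E$. Moreover, for $p>2$ there is no smallest $p$-admissible r.i. space.
\end{thm}

\begin{rem}
In (b) the smaller space appears in the hypothesis as well as in the conclusion. The case $n=1$ shows that this is unavoidable.

The construction adapts Tsirelson's space \cite{Tsi} in the modified form of Johnson \cite{Joh}. It uses versions of the Schreier families \cite{AA} and of repeated averages \cite{AMT}. Bellenot \cite{Bel} discovered the link between Tsirelson's space and the functions $g_i$, and Johnson and Naor \cite{JN} used it to obtain an inverse Ackermann lower bound concerning the Johnson--Lindenstrauss lemma. What is new here is that concentration of the $p$-norm forces such a structure and, for $p>2$, is compatible with it.
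\end{rem}

Section \ref{sec2} develops conditions (i) and (ii). Section \ref{sec3} contains the proofs of the statements above, followed by examples.

\section{Properties of $p$-admissible spaces}\label{sec2}

From now on $p\ge2$. Positive constants $C,c$ may change from line to line and may depend on $p$ and on the spaces, but never on $n$.

In this section $E$ is a normalized r.i. space. Let $\phi(\varepsilon)$ be the norm of the indicator of an event of probability $\varepsilon$, and put
$$
[Z]_E=\sup_{t>0}t\,\phi\big(\Pb(|Z|>t)\big)\le\|Z\|_E .
$$
We recall from \cite[Ch.~1--2]{BS} that $\E|Z|\le\|Z\|_E$, that $\phi$ is nondecreasing and $\phi(\varepsilon)/\varepsilon$ is nonincreasing, and that inclusions between r.i. spaces are continuous. We also have
\begin{equation}\label{sumtails}
\Pb(|Z|>t)\le\sum_{j=1}^m\Pb(|Z_j|>t)\ \ (t>0)\quad\Longrightarrow\quad\|Z\|_E\le\sum_{j=1}^m\|Z_j\|_E .
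\end{equation}
To see this, place copies of the $|Z_j|$ on disjoint unit intervals and restrict the resulting function to a set of measure one on which it is largest. The restriction dominates $|Z|$ in law, and the triangle inequality applies to its $m$ pieces.

\begin{lem}\label{nec}
If $E$ is $p$-admissible, then it satisfies {\rm(i)--(iii)}.
\end{lem}
\begin{proof}
There is $L\ge1$ with $\|\cdot\|_{L^p}\le L\|\cdot\|_E$. Otherwise truncation and scaling give, for each $n$, a variable with $\E|\xi|^p=1$ and $\|\xi\|_E\le1/n$. A vector of $n$ independent copies then has $\||X|_p\|_E\le1$, so $C_p(E,E;1)\ge n^{1/p}-1$ for all $n$, which is impossible.

Write $C_0=C_p(E,E;2)$, and let $Z_1,\dots,Z_n$ be independent with $\|Z_i\|_E\le1$. Choose $c_i\in[0,1]$ so that $X_i=|Z_i|/L+c_i$ has $\E X_i^p=1$. Since $\|X_i\|_E\le2$, the variable
$$
W=\big(|(Z_1,\dots,Z_n)|_p-Ln^{1/p}\big)_+
$$
satisfies $\|W\|_E\le LC_0$. This gives (i), because $Ln^{1/p}-n$ is bounded above.

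The event $X=0$ in Example \ref{coin} shows that $n^{1/p}\phi(2^{-n})\le C_0$. Condition (ii) now follows from homogeneity and the inequality
$$
n^{1/p}\min_i|Z_i|\le W+Ln^{1/p}\1_{\{Z_1\cdots Z_n\ne0\}}.
$$
For $p=2$, the quantile functions of $|X|_2-\sqrt n$ in the same example converge almost everywhere to that of $G/2$. The Fatou property gives (iii).
\end{proof}

\begin{rem}
Condition (\ref{growth}) holds for some $Q$ if and only if, for some $c\in(0,1]$,
\begin{equation}\label{growth2}
\Psi^{-1}(b^k)\ge ck^{1/p}\Psi^{-1}(b)\quad(b\ge2,\ k\in\N).
\end{equation}
To obtain (\ref{growth2}), take $t=\Psi^{-1}(b)$ and $\lambda t=\Psi^{-1}(b^k)$ in (\ref{growth}). For the converse take $b=\Psi(t)$ and $k=\lceil(\lambda/c)^p\rceil$.
\end{rem}

\begin{lem}\label{fund}
Let $E$ satisfy {\rm(i)} and {\rm(ii)}. Then
\begin{equation}\label{phi}
\phi(\varepsilon)\le C\big(\ln(e/\varepsilon)\big)^{-1/p},
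\end{equation}
and there is a Young function $\Psi$ with $\Psi^{-1}(v)\asymp1/\phi(1/v)$ for $v\ge1$. Every such $\Psi$ satisfies {\rm(\ref{delta})}, {\rm(\ref{growth})} and
\begin{equation}\label{embed}
c[Z]_E\le\|Z\|_\Psi\le C\|Z\|_E .
\end{equation}
\end{lem}
\begin{proof}
Applied to indicators, (ii) reads $\phi(\varepsilon^k)\le Ak^{-1/p}\phi(\varepsilon)$ for $\varepsilon\le1/2$. The choice $\varepsilon=1/2$ gives (\ref{phi}). Let $f(v)=v$ on $[0,1]$ and $f(v)=1/\phi(1/v)$ for $v\ge1$. This function is nondecreasing and unbounded, and $f(v)/v$ is nonincreasing. Its least concave majorant therefore lies between $f$ and $2f$ (see \cite[Ch.~2, \S5]{BS}) and may be taken as $\Psi^{-1}$.

Now let $\Psi$ be any function as in the statement. The inequality for $\phi(\varepsilon^k)$ gives (\ref{growth2}), hence (\ref{growth}). For large $t$, put
$$
v=\Psi(t),\qquad\tau=1/\phi(1/v)\asymp t,\qquad n=\lfloor\tau/2\rfloor .
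$$
Let $Z_1,\dots,Z_n$ be independent, equal to $\tau$ with probability $1/v$ and to $0$ otherwise. They have norm one. As $\tau\le v$, their maximum equals $\tau$ with probability at least $n/(2v)$. By (i), $\tau\phi(n/(2v))\le2A$, so $\Psi^{-1}(2v/n)\ge ct$. Consequently
$$
t\Psi(ct)\le C\Psi(t)\le\Psi(Ct).
$$
This proves (\ref{delta}) for large $t$. After enlarging $Q$ it holds for all $t$, since for $t\le Q$ it follows from convexity.

The norms of $E$ and $L_\Psi$ are equivalent on indicators, which gives the first inequality in (\ref{embed}). If $\|Z\|_E\le1$, then $\Pb(|Z|>Ct)\le1/\Psi(t)$. By (\ref{delta}), the variable $W=|Z|/(2CQ)$ satisfies $\Pb(W>t)\le1/(2t\Psi(2t))$. Hence
$$
\E\Psi(W)\le\Psi(1)+\sum_{j\ge0}\Psi(2^{j+1})\Pb(W>2^j)\le\Psi(1)+1,
$$
and the second inequality follows by convexity.
\end{proof}

Under (i), the bound in (\ref{sumtails}) becomes independent of the number of terms once small values are discarded.

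\begin{lem}\label{union}
Let $E$ satisfy {\rm(i)}. Suppose that $\|Z_j\|_E\le L$ for $j\le m$ and that $\Pb(|Z|>t)\le\sum_{j\le m}\Pb(|Z_j|>t)$ for $t\ge2mL$. Then
$$
\|Z\1_{\{|Z|>2mL\}}\|_E\le4AL .
$$
\end{lem}
\begin{proof}
We may assume that $L=1$ and that the $Z_j$ are independent. Let $M=\max_j|Z_j|$. For $t\ge2m$, Markov's inequality gives $\sigma:=\sum_j\Pb(|Z_j|>t)\le1/2$, so $\Pb(M>t)\ge1-e^{-\sigma}\ge\sigma/2$. By (\ref{sumtails}),
$$
\|Z\1_{\{|Z|>2m\}}\|_E\le2\|M\1_{\{M>2m\}}\|_E\le4\|(M-m)_+\|_E\le4A .
$$
\end{proof}

Iterating this lemma produces the Ackermann hierarchy.

\begin{lem}\label{acker}
Let $E$ satisfy {\rm(i)} and let $[Z]_E\le1$. Then, for all $i,x\in\N$,
$$
\|Z\1_{\{x<|Z|\le g_i(x)\}}\|_E\le(4A+4)^i .
$$
\end{lem}
\begin{proof}
For every $t>0$ we have $\|Z\1_{\{t<|Z|\le2t\}}\|_E\le2$, which settles $i=1$. Assume the claim for $i$ and put $L=(4A+4)^i$. The variable $Z\1_{\{x<|Z|\le g_{i+1}(x)\}}$ is a sum of $x$ disjointly supported variables of norm at most $L$. By Lemma \ref{union}, its part where $|Z|>2xL$ has norm at most $4AL$. The range $(x,2xL]$ is covered by $\lceil\log_2(2L)\rceil\le2L$ intervals of the form $(t,2t]$, so the remaining part has norm at most $4L$.
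\end{proof}

\section{Proofs of the results}\label{sec3}

For a random vector $X$ in $\mathbb R^n$ write
$$
Y_i=|X_i|^p,\qquad S=\sum_{i=1}^nY_i,\qquad D=\big||X|_p-n^{1/p}\big|.
$$
As in \cite[Lem.~3.1]{Zaj}, we use the inequality $|x^p-1|\ge\max\{|x-1|,|x-1|^p\}$ for $x\ge0$. It gives
\begin{equation}\label{d}
D\le d(|S-n|),\qquad d(z):=\min\{z^{1/p},\,zn^{1/p-1}\}.
\end{equation}
The first proof combines a truncation of Fuk--Nagaev type \cite{Nag} with two-point test distributions, which were used for $\psi_2$ in \cite{JLPY}.

\begin{proof}[Proof of Proposition \ref{pairs}]
{\it Upper bound.} Assume $B<\infty$, and let the $X_i$ be as in the definition of $C_p(L_\Phi,L_\Psi;K)$. Define increasing bijections of $[0,\infty)$ by
$$
F(y)=y+\Phi(y^{1/p}/K),\qquad H(z)=\Psi(d(z)/B).
$$
Then $\E F(Y_i)\le2$ and $F(2)\le3$. For $y\ge2$ write $\mu=n/F(y)$. Taking $m=\max\{y,n/k\}$ and $m=F(y)$ in the definition of $B$, we get, respectively,
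\begin{align}
H(ky)&\le(2+k/\mu)^k,\label{H1}\\
H\big(k^{1/p}\mu^{1-1/p}y\big)&\le3^k\label{H2}
\end{align}
for all $k\in\N$. By (\ref{H1}) with $k=1$, we have $H(2)\le5$ and $H(y)\le5+F(y)/n$ for all $y\ge0$. Therefore $M=\max_iY_i$ satisfies $\E H(M)\le7$.

Fix $z$ with $s:=\ln H(z)\ge3$, so that $z>2$, and put $T=\sum_iY_i\1_{\{Y_i\le z\}}$. If $y>z$, then (\ref{H1}) with $k=1$ gives $\mu\le1$. Now (\ref{H2}) gives $H(\mu y)\le3$, whence $y\le zF(y)/n$. It follows that
\begin{equation}\label{centre}
0\le n-\E T\le2z .
\end{equation}

Let $h(x)=e^x-1-x$. We claim that, for $2\le y\le z$ and $x=sy/z$,
\begin{equation}\label{claim}
\mu h(x/2)\le5s .
\end{equation}
If $x\ge4$, take $k=\lceil z/y\rceil\le2s/x$. By (\ref{H1}), $2+k/\mu\ge e^{s/k}\ge e^{x/2}\ge4$, so $\mu e^{x/2}\le2k\le s$. If $x<4$, then $h(x/2)\le h(2)x^2/16\le5x^2/16$, and it suffices to show that $\mu x^2\le16s$. This is clear when $\mu\le s$. When $\mu>s$, take $k=\lceil s/2\rceil\le5s/6$. Then $3^k<e^s$, and $\sqrt{k\mu}\le k^{1/p}\mu^{1-1/p}$ because $k\le\mu$ and $p\ge2$. So (\ref{H2}) yields $y\sqrt{k\mu}\le z$, that is, $\mu x^2\le s^2/k\le2s$. This proves (\ref{claim}).

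Put $\lambda=s/(2z)$. By (\ref{claim}) and monotonicity, $nh(\lambda y)\le5s(3+F(y))$ for all $0\le y\le z$. Since $h(-x)\le h(x)$ for $x\ge0$,
$$
\ln\E e^{\pm\lambda(T-\E T)}\le\sum_i\E h\big(\lambda Y_i\1_{\{Y_i\le z\}}\big)\le25s .
$$
Hence $\Pb(|T-\E T|>54z)\le2e^{-2s}$. Together with (\ref{centre}) this gives
$$
\Pb(|S-n|>56z)\le\Pb(M>z)+2H(z)^{-2}\quad\text{whenever }H(z)\ge e^3 .
$$
Integrating with respect to $dH(z)$, we obtain
$$
\E H(|S-n|/56)\le e^3+7+2e^{-3}\le28 .
$$
By (\ref{d}), $D\le56\,d(|S-n|/56)$. Thus $\E\Psi(D/(56B))\le28$, and $\|D\|_\Psi\le56\cdot28B\le1600B$.

\smallskip
{\it Lower bound.} Fix $k\in\N$ and $2\le y\le m$, and put
$$
b=2+\Phi(y^{1/p}/K)/m,\qquad q=\frac1{6mb},\qquad n=k\lceil m\rceil\le\tfrac32km .
$$
Let $Y$ equal $y$ with probability $q$, and $a=(1-qy)/(1-q)\in(0,1)$ otherwise. Then $\E Y=1$ and $\E\Phi(Y^{1/p}/K)\le1/6+\Phi(1/K)\le1$. Let $X_1,\dots,X_n$ be independent copies of $Y^{1/p}$, and let $J$ count the indices with $Y_i=y$. Thus $S=na+(y-a)J$.

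Since $\E J\le k/8$, we have $\Pb(J\le k/2)\ge1/2$. Splitting the indices into $k$ blocks of length $\lceil m\rceil$ gives
$$
\Pb(J\ge k)\ge(1-e^{-mq})^k\ge(12b)^{-k}.
$$
Put $s_0=na+(y-a)k/2$. Then $S\le s_0$ on the first event and $S\ge s_0+ky/4$ on the second. Both thresholds are at most $2n$, so their $p$-th roots differ by at least
$$
\frac1p(2n)^{1/p-1}\frac{ky}4\ge\frac{k^{1/p}ym^{1/p-1}}{12p}.
$$
For any real $c$, the distance from $|X|_p$ to $c$ is at least half of this on one of the two events. Hence
\begin{equation}\label{low}
\inf_c\big\||X|_p-c\big\|_\Psi\ge\frac{\beta(k,y,m)}{24p},\qquad
\beta(k,y,m):=\frac{k^{1/p}ym^{1/p-1}}{\Psi^{-1}((12b)^k)} .
\end{equation}
Moreover $\sup\beta\ge B/24$. Indeed, a term of $B$ with $k\ge5$ is at most $10^{1/p}\beta(\lfloor k/5\rfloor,y,m)$, because $12b\le b^5$. A term with $k\le4$ is at most $24\beta(1,y,m)$, because $\Psi^{-1}(12b)\le12\Psi^{-1}(b^k)$. The lower bound follows.

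\smallskip
{\it A single distribution.} If $B=\infty$, choose triples with $\beta(k_j,y_j,m_j)\ge j2^{jp}$, $j\in\N$, and let $Y^{(j)}$ be independent variables with the corresponding two-point laws. Put
$$
\xi=\Big(\sum_j2^{-jp}Y^{(j)}\Big)^{1/p}\le\sum_j2^{-j}\big(Y^{(j)}\big)^{1/p}.
$$
Then $\|\xi\|_\Phi\le K$ and $0<\E\xi^p\le1$. Fix $j$ and use the notation above for the $j$-th triple. We have $\sum_{i\le n}\xi_i^p=2^{-jp}S+V$, where $V\ge0$ is independent of $S$ and $\E V\le n$. Let $v\le2n$ be a median of $V$. Replace the two events by $\{J\le k/2,\,V\le v\}$ and $\{J\ge k,\,V\ge v\}$. Their probabilities decrease by a factor of at most two. The new thresholds are at most $4n$ and differ by $2^{-jp}ky/4$. The argument for (\ref{low}) therefore gives the lower bound $2^{-jp}\beta(k_j,y_j,m_j)/(96p)\ge j/(96p)$. It remains to rescale $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{orlicz}]
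Necessity follows from Lemmas \ref{nec} and \ref{fund}, applied to the normalized multiple of $\|\cdot\|_\Psi$.

Assume (\ref{delta}) and (\ref{growth}). Since $C_p$ is nondecreasing in $K$, we may take $K$ large. Let $\rho$ be the supremum in (\ref{order}); by concavity of $\Psi^{-1}$, $1\le\rho\le K^p$. In view of Proposition \ref{pairs} with $\Phi=\Psi$, it suffices to prove that $B\asymp K\rho$.

By (\ref{growth2}), for the upper bound we only need to consider $k=1$. Put
$$
v=y^{1/p}/K,\qquad\tau=ym^{1/p-1}\le Kv,\qquad b=2+\Psi(v)/m .
$$
We must show that $\tau\le CK\rho\,\Psi^{-1}(b)$. Fix an integer $j>2p$. Iterating (\ref{delta}), we find $v_0=v_0(p,Q)\ge1$ such that
$$
\Psi(v)\ge(v/Q^j)^j\,\Psi(v/Q^j)\ge v^{2p}\,\Psi(v/Q^j)\quad(v\ge v_0).
$$
If $\tau\le Kv_0$, the required bound is clear. Otherwise $v\ge v_0$ and $m=(y/\tau)^{p/(p-1)}\le K^pv^{2p}$. Thus $\Psi(v/Q^j)\le mb/v^{2p}\le K^pb$, and
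$$
\tau\le Kv\le Q^jK\Psi^{-1}(K^pb)\le Q^jK\rho\,\Psi^{-1}(b).
$$

For the lower bound, fix any $b\ge2$ and take $k=1$ and $y=m=(K\Psi^{-1}(K^pb))^p$. If $K\ge2$ and $\Psi^{-1}(2K^p)\ge1$, then $y\ge2$ and $\Psi(y^{1/p}/K)/m\le b$. Therefore
$$
B\ge\frac{K\Psi^{-1}(K^pb)}{\Psi^{-1}(2b)}\ge\frac{K\Psi^{-1}(K^pb)}{2\Psi^{-1}(b)},
$$
so $B\ge K\rho/2$.
\end{proof}

The next proof uses the Fuk--Nagaev inequality \cite[Cor.~1.8]{Nag}: for independent centered $\eta_i$ and $u>0$, with universal constants,
\begin{equation}\label{FN}
\Pb\Big(\Big|\sum_i\eta_i\Big|>u\Big)\le\frac{C}{u^3}\sum_i\E|\eta_i|^3+2\exp\Big(-\frac{cu^2}{\sum_i\E\eta_i^2}\Big).
\end{equation}
We also need the elementary bound
\begin{equation}\label{gauss}
\Pb(|G|>u)\ge\exp(-2\max\{1,u^2\})\quad(u\ge0).
\end{equation}

\begin{proof}[Proof of Theorem \ref{ri}]
Necessity is Lemma \ref{nec}. Assume (i)--(iii), and let the $X_i$ be independent with $\E|X_i|^p=1$ and $\|X_i\|_E\le K$, where $K\ge1$. In this proof constants may also depend on $K$.

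Take $\Psi$ from Lemma \ref{fund}. By (\ref{delta}) it grows faster than every power, and by Theorem \ref{orlicz} the space $L_\Psi$ is $p$-admissible. So (\ref{embed}) gives
\begin{equation}\label{weak}
\E Y_i^3\le C,\qquad[D]_E\le C_1,
\end{equation}
where $C_1\ge1$. As $\|D\|_E\le nK+n$, we may assume that $n$ is large. Put
$$
x=\lfloor(\ln n)^{1/p}\rfloor,\qquad m=n^2(n+1)^n .
$$
We estimate $D$ in three ranges.

\smallskip
{\it The range $D\le C_1x$.} By (\ref{d}), $\Pb(D>t)\le\Pb(|S-n|>tn^{1-1/p})$. If $p>2$, Chebyshev's inequality gives $\Pb(D>1)\le Cn^{2/p-1}$. By (\ref{phi}),
$$
\|D\1_{\{D\le C_1x\}}\|_E\le1+C_1x\,\phi(Cn^{2/p-1})\le C .
$$
If $p=2$, then (\ref{FN}) gives $\Pb(D>t)\le Cn^{-1/2}+2e^{-ct^2}$ for $t\ge1$, and hence for all $t>0$ if we take $c\le\ln2$. By (\ref{gauss}), $2e^{-ct^2}\le15\,\Pb(\sqrt{2/c}\,|G|>t)$. Now (\ref{sumtails}), (\ref{phi}) and (iii) yield
$$
\|D\1_{\{D\le C_1x\}}\|_E\le C_1x\,\phi(Cn^{-1/2})+C\|G\|_E\le C .
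$$

{\it The range $C_1x<D\le4AKm$.} For large $n$,
$$
g_3(x)\ge2^{2^{2^x}}\ge2^{n^2}\ge4AKm .
$$
By (\ref{weak}) and Lemma \ref{acker} applied to $D/C_1$, this part of $D$ has norm at most $C_1(4A+4)^3$.

\smallskip
{\it The range $D>4AKm$.} Let $t\ge2Kn^{1/p}$, so that $D>2t$ implies $S>3t^p$. Let $\kappa_i$ be the least $k\in\{1,\dots,n\}$ with $kY_i>t^p$, and put $\kappa_i=\infty$ if there is none. If no $\kappa_i$ equals $1$, then $Y_i\le2t^p/\kappa_i+t^p/n$ for each $i$. Hence $S>3t^p$ always implies $\sum_i1/\kappa_i\ge1$. Put
$$
w=\max_{i,k\le n}\Pb(kY_i>t^p)^k .
$$
By independence, each value of $(\kappa_1,\dots,\kappa_n)$ with $\sum_i1/\kappa_i\ge1$ has probability at most $w^{\sum_i1/\kappa_i}\le w$. Therefore $\Pb(D>2t)\le(n+1)^nw$.

Let $W_{i,k}$ be $k^{1/p}$ times the minimum of $k$ independent copies of the variable $|X_i|\1_{\{|X_i|>2K\}}$. By Markov's inequality and (ii), $\|W_{i,k}\|_E\le AK$. For $k\le n$ we have $tk^{-1/p}\ge2K$, so $\Pb(W_{i,k}>t)=\Pb(kY_i>t^p)^k$. Thus
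$$
\Pb(D/2>t)\le(n+1)^n\sum_{i,k\le n}\Pb(W_{i,k}>t).
$$
Counted with multiplicity, the right-hand side has $m$ terms. Lemma \ref{union} with $L=AK$ gives $\|D\1_{\{D>4AKm\}}\|_E\le8A^2K$. The three estimates together bound $\|D\|_E$ uniformly in $n$.
\end{proof}

For Theorem \ref{main}(b) we need a functional of Tsirelson type. Intervals in the following lemma are subsets of $\N$.

\begin{lem}\label{tsi}
For each integer $r\ge2$ there is a functional $U$ on nonnegative sequences $a=(a_l)_{l\in\N}$, given by a supremum of finite linear forms with nonnegative coefficients, such that:
\begin{enumerate}
\item[\rm(U1)] $\frac12\sup_la_l\le U(a)\le\sum_la_l$;
\item[\rm(U2)] $U(0,a_1,a_2,\dots)\le U(a)$;
\item[\rm(U3)] $U\big(\1_{[m,\infty)}\max_{j\le m}a^j\big)\le r\max_{j\le m}U(a^j)$ for all $m$ and all nonnegative sequences $a^1,\dots,a^m$;
\item[\rm(U4)] $U(\1_{[1,M_i]})\ge r^i/3$ for $i\in\N$, where $M_i=g_{2i+2}\big((i+1)r^i\big)$.
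\end{enumerate}
\end{lem}
\begin{proof}
Let $\mathcal S_0$ consist of the subsets of $\N$ with at most one element. Let $\mathcal S_{i+1}$ consist of all unions $I_1\cup\dots\cup I_k$ with $k\in\N$, $I_j\in\mathcal S_i$ and $I_j\subset[k,\infty)$. These families increase with $i$. By induction, they are closed under taking subsets and under the shift $I\mapsto I+1$. For finitely supported nonnegative measures $\nu$ on $\N$, define
$$
\|\nu\|_i=\sup_{I\in\mathcal S_i}\nu(I),\qquad V(\nu)=\sum_{i\ge0}r^{-i}\|\nu\|_i,\qquad U(a)=\sup_{V(\nu)\le1}\int a\,d\nu .
$$
Property (U1) follows from $\max_l\nu(\{l\})\le V(\nu)\le2\nu(\N)$. Shifting $\nu$ to the left does not increase $V(\nu)$, which gives (U2).

For (U3), partition $[m,\infty)$ into $m$ sets so that $a^j$ attains the maximum on the $j$-th one. Let $\nu^j$ be the restrictions of $\nu$ to these sets. By the definition of $\mathcal S_{i+1}$, we have $\sum_j\|\nu^j\|_i\le\|\nu\|_{i+1}$. Hence $\sum_jV(\nu^j)\le rV(\nu)$, and
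$$
\sum_j\int a^j\,d\nu^j\le rV(\nu)\max_jU(a^j).
$$

For (U4) we construct, for all $i\ge0$ and $m\ge2$, a probability measure $\nu_{i,m}$ on $[m,g_{2i+2}(m)]$ with
\begin{equation}\label{avg}
\|\nu_{i,m}\|_i\le(i+1)/m .
\end{equation}
Let $\nu_{0,m}$ be uniform on $[m,2m-1]$. Given the measures of level $i$, write $g=g_{2i+2}$, so that $g(x)\ge x^2$, and put
$$
m_1=m,\qquad m_{j+1}=g(g(m_j)),\qquad\nu_{i+1,m}=\frac1m\sum_{j=1}^m\nu_{i,m_j}.
$$
The support of this measure is bounded by
$$
g^{(2m)}(m)\le g_{2i+3}(2m)\le g_{2i+3}^{(2)}(m)\le g_{2i+4}(m).
$$
Let $I\subset[k,\infty)$ be a union of $k$ members of $\mathcal S_i$ with $\nu_{i+1,m}(I)>0$, and let $j$ be the first index with $g(m_j)\ge k$. The earlier measures vanish on $I$, and the $j$-th contributes at most $1/m$ to the average. For $j'>j$,
$$
\nu_{i,m_{j'}}(I)\le\frac{k(i+1)}{m_{j'}}\le\frac{g(m_j)(i+1)}{g(m_j)^2}\le\frac{i+1}m .
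$$
So $\nu_{i+1,m}(I)\le(i+2)/m$, which proves (\ref{avg}) by induction. For $i\ge1$ and $m=(i+1)r^i$ we get
$$
V(\nu_{i,m})\le2r^{-i}+\sum_{j>i}r^{-j}\le3r^{-i},
$$
and (U4) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) We may assume that $E$ is normalized. If $\|Z\|_{\psi_p}\le1$, then $\Pb(|Z|>t)\le2e^{-t^p}$. By Lemma \ref{nec} and (\ref{phi}), $[Z]_E\le C_1$ for some $C_1\ge1$. If also $|Z|\le N$, apply Lemma \ref{acker} to $Z/C_1$ with $i=x=\alpha(N)$. This gives
$$
\|Z\|_E\le C_1\big(\alpha(N)+(4A+4)^{\alpha(N)}\big)\le C^{\alpha(N)} .
$$
For $p=2$, the inclusion $L_{\psi_2}\subset E$ follows from (iii), (\ref{gauss}) and (\ref{sumtails}). For Orlicz spaces, the inclusion follows from (\ref{growth}).

\smallskip
(b) Take $U$ from Lemma \ref{tsi} with an integer $r\ge R^2$, and define
$$
a_l(Z)=2^{-l/p}\|Z\|_{L^{2^l}},\qquad\|Z\|_E=U(a(Z))/U(a(1)).
$$
By (U1), $0<U(a(1))<\infty$. The functional $\|\cdot\|_E$ is a supremum of finite nonnegative combinations of Lebesgue norms. It therefore has the Fatou property and defines a normalized r.i. space $E$. The moment characterization $\|Z\|_{\psi_p}\asymp\sup_la_l(Z)$ (see \cite[App.~A]{GSS}) and (U1) give $\|Z\|_{\psi_p}\le C\|Z\|_E$. Since $p>2$, admissibility will follow from Theorem \ref{ri} once we check (i) and (ii).

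\smallskip
{\it Condition} (i). Let $\|Z_j\|_E\le1$ for $j\le n$, and put $W=(\max_j|Z_j|-n)_+$. The $\psi_p$-bound gives
$$
\Pb(W>t)\le2ne^{-2c(n+t)^p}\le Ce^{-cn}e^{-ct^p},
$$
so $a_l(W)\le C\exp(-cn2^{-l})$. Put $x=\lfloor\log_2n\rfloor+1$. Then $\sum_{l<x}a_l(W)\le C$.

By (U1) and (U3), $U(\1_{[m,2m)})\le r$ for every $m$. The interval $[x,x2^x)$ is a union of $x$ intervals of this form and contains $[x,n)$. A second application of (U3) gives $U(\1_{[x,n)})\le r^2$.

For $l\ge n$ we have $a_l(W)\le n^{2^{-l}}\max_ja_l(Z_j)\le2\max_ja_l(Z_j)$, and (U3) applies with $m=n$. Adding the three ranges of $l$, we obtain $U(a(W))\le C(1+r^2+r)$.

\smallskip
{\it Condition} (ii). The minimum decreases with $n$, so it suffices to treat $n=2^k$, $k\ge0$. The variable $W=\min_{j\le n}|Z_j|$ is at most the geometric mean of the $|Z_j|$. By independence, $\|W\|_{L^s}\le\|Z\|_{L^{s/n}}$ for every $s>0$. Hence
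$$
n^{1/p}a_l(W)\le2^{(k-l)/p}\|Z\|_{L^{2^{l-k}}}.
$$
For $l>k$ the right-hand side equals $a_{l-k}(Z)$. For $l=k-j$ with $j\ge0$, H\"older's inequality and $\Pb(Z\ne0)\le1/2$ bound it by $2^{j/p}2^{1-2^j}\E|Z|$, which is summable in $j$. By (U1) and (U2),
$$
n^{1/p}U(a(W))\le C\E|Z|+U(a(Z))\le C\|Z\|_E .
$$

{\it The lower bound.} Let $Z_N=\min\{|G_p|,N\}$. By (\ref{gauss}), $\Pb(|G_p|>s^{1/p})\ge e^{-2s}$ for $s\ge1$. Thus $a_l(Z_N)\ge e^{-2}$ whenever $2^l\le N$. For large $i$ we have $(i+1)r^i\le g_3(i)\le g_{2i+2}(2i+3)$, and therefore
$$
2^{M_i}\le g_{2i+2}^{(3)}(2i+3)\le g_{2i+3}(2i+3).
$$
For large $N$ take $i=\lfloor\alpha(N)/2\rfloor-2$. Then $2i+3<\alpha(N)$, so $2^{M_i}<N$. By (U4),
$$
U(a(Z_N))\ge e^{-2}r^i/3\ge cR^{\alpha(N)} .
$$
Decreasing $c$ covers the remaining $N\ge1$. Since $\alpha(N)\to\infty$, it follows that $G_p\notin E$.

Finally, suppose that a $p$-admissible space $E_0$ were contained in every $p$-admissible space. Part (a), applied to $Z_N/2$, gives $\|Z_N\|_{E_0}\le2C^{\alpha(N)}$. Construct $E$ as above with $R>C$. Then $\|Z_N\|_E/\|Z_N\|_{E_0}\to\infty$, which contradicts the continuity of the inclusion $E_0\subset E$.
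\end{proof}

\begin{exa}\label{tails}
Let $s>0$; for $s<1$ replace $\psi_s$ by a Young function defining the same space. By Theorem \ref{orlicz}, $L_{\psi_s}$ is $p$-admissible exactly when $s\le p$, and the best constant then has order $K(\ln K)^{1/s}$ as $K\to\infty$. For $s=p=2$ this is the result of \cite{JLPY}. For $s=p$ it replaces $K^p$ in (\ref{source}), and for $p=2$ it replaces $K^2$ in the bound of \cite{Sam} for $|X|_2$.

Next let $\Psi(t)=t\exp((\ln_+t)^\gamma)$ with $\gamma>1$. Condition (\ref{growth}) always holds, while (\ref{delta}) holds exactly when $\gamma\ge2$. In the log-normal case $\gamma=2$ we have $\ln\Psi^{-1}(v)=\sqrt{\ln v}+O(1)$ for $v\ge1$, so the best constant has order $K\exp(\sqrt{p\ln K})$. For $1<\gamma<2$, Proposition \ref{pairs} provides one i.i.d. sequence in $L_\Psi$ for which no centering gives a dimension-free bound in $L_\Psi$.
\end{exa}

\begin{exa}
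For $a,s\ge1$ and $K\ge2$,
$$
C_p(L^a,L^s;K)<\infty\quad\Longleftrightarrow\quad a\ge p+\max\Big\{s,\frac p{p-1}\Big\}.
$$
Indeed, $\sup_kk^{1/p}b^{-k/s}\asymp b^{-1/s}$ for $b\ge2$. So $B$ is finite exactly when $ym^{1/p-1}(2+y^{a/p}/m)^{-1/s}$ is bounded on $2\le y\le m$. If $a\le p$, this fails at $m=y$. If $a>p$, the supremum over $m$ is attained, up to a constant, at $m=y$ or at $m=y^{a/p}$. These two points give the conditions $a\ge p+s$ and $a\ge p^2/(p-1)$. For $s\ge p/(p-1)$, a dimension-free bound thus costs exactly $p$ moments.
\end{exa}

\begin{rem}
The construction in the proof of Theorem \ref{main}(b) also works for $p=2$. It then gives a space that satisfies (i) and (ii) but does not contain $G$. Hence condition (iii) cannot be dropped from Theorem \ref{ri}.
\end{rem}

\end{document}
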